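\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\bs{\varepsilon}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Posterior Consistency of Nested Gaussian Processes \\ via a Scale-Free Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}
\noindent
We give a short, elementary proof of Zhu and Dunson's theorem that regression with a nested Gaussian process (nGP) prior is strongly consistent. Outside an event of prior probability exponentially small in $N$, the $L_2$ norm of the derivative of an nGP path is at most a constant times $N$ times the norm of the path, whatever the variance parameters. On the resulting cone of functions, block averaging and the Cauchy--Schwarz inequality control the likelihood directly. The proof uses no tests, covering numbers, reproducing kernel Hilbert spaces or general consistency theorem. It needs no tail condition on the hyperpriors, and it gives $L_2$ consistency at every continuous regression function. We also give a brief derivation of the nested smoothing spline as the diffuse limit of the posterior mean.\\
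\noindent\textbf{Key words}: Bayesian nonparametric regression; Inverse inequality; Nested Gaussian processes; Nested smoothing spline; Posterior consistency.

\section{Introduction}
\label{sec:intro}
Suppose that data follow the regression model
\begin{equation}
\label{eq:obs}
Y_j=U(t_j)+\varepsilon_j,\qquad t_j\in\T=[0,t_U],\quad j=1,\dots,J,
\end{equation}
with independent $\mathsf{N}(0,\sigma_\varepsilon^2)$ errors, where both $U$ and $\sigma_\varepsilon$ are unknown. \citet{zhu2012} introduced the nested Gaussian process (nGP) prior, under which a derivative of $U$ is centered on a second Gaussian process. Their main asymptotic result, Theorem 2 of that paper, states that under an infill design the posterior concentrates almost surely on every $L_1$ neighborhood of the true $(U,\sigma_\varepsilon)$. Their Theorem 4 identifies a limit of the posterior mean with a penalized least squares estimate.

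The usual route to consistency for Gaussian process priors is the testing method of \citet{schwartz1965}, as developed by \citet{ghosal2006} and \citet{choi2007}. One takes a sieve such as $\{\|U\|_\infty<M_J,\ \|DU\|_\infty<M_J\}$, covers it by small balls, builds a test against each ball, and shows that the complement of the sieve has exponentially small prior mass. The proof of \citet{zhu2012}, the only one for the nGP that we know of, follows this route. It imports a general consistency theorem and a test construction from \citet{choi2007}, a support theorem from \citet{ghosal2006}, and Borell's inequality. Random variance parameters are awkward for this method. The covering step needs $M_J$ to be at most of order $J$ \citep[compare Assumption (G) of][]{ghosal2006}, and the sieve then has enough mass only if the hyperpriors have light tails. The theorem of \citet{zhu2012} as stated puts no upper bound on $M_J$, so a complete proof must also handle heavy tails, such as those of their inverse gamma hyperpriors.

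Inverse gamma scales have been treated in related models. \citet{sniekers2015} obtain contraction rates at the design points by explicit Gaussian calculations, with known error variance and conditions on the eigenvalues of the covariance matrix. Closer to our argument, \citet{waaij2017} handle randomly truncated series priors by taking linear subspaces as sieves, and then apply general contraction theorems based on local entropy.

Here we take as sieve the cone $\{\|DU\|\le\eta J\|U\|\}$, where $\|\cdot\|$ is the $L_2$ norm and $\eta$ is small. A law of large numbers shows that the cone carries all but an exponentially small part of the prior, uniformly in the variance parameters, so their hyperprior plays no role. A function in the cone varies too slowly to fit the noise, so it can have high likelihood only if it is near the truth. These two facts give the theorem. Several of the devices are borrowed. The separate treatment of the numerator and denominator of the posterior is due to \citet{schwartz1965}, and sets of exponentially small prior mass are discarded as in \citet{barron1999}. Uniform likelihood bounds replace tests in \citet{shen2001} and in Theorem 3.9 of \citet{choi2008}. Rescaling cell by cell is the standard way to prove inverse inequalities for finite elements \citep{brenner2008}. What we add is an inverse inequality for the random paths, and its use as a sieve.

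Section \ref{sec:nGP} recalls the prior and states the results, including the spline limit. Section \ref{sec:dis} comments on the scope of the method, and Appendix \ref{sec:app} contains all proofs.

\section{Nested Gaussian Process Prior}
\label{sec:nGP}
\subsection{Definition and Posterior Consistency}
For integers $m\ge2$ and $n\ge1$, the nGP solves
\begin{equation*}
D^mU=A+\sigma_U\dot W_U,\qquad D^nA=\sigma_A\dot W_A,
\end{equation*}
where $W_U$ and $W_A$ are standard Wiener processes. The initial values are $\bs\mu=\{D^iU(0)\}_{i=0}^{m-1}\sim\mathsf{N}_m(\bs0,\sigma_\mu^2\bs I)$ and $\bs\alpha=\{D^iA(0)\}_{i=0}^{n-1}\sim\mathsf{N}_n(\bs0,\sigma_\alpha^2\bs I)$. Given the scales $(\sigma_\mu,\sigma_\alpha,\sigma_U,\sigma_A)$, the inputs $\bs\mu,\bs\alpha,W_U,W_A$ are independent. Put $\bs\gamma=(\bs\mu',\bs\alpha')'$, $\bs\phi(t)=(t^i/i!)_{i=0}^{m+n-1}$ and $\I g(t)=\int_0^tg(u)\,du$. Integrating the two equations gives
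\begin{equation}
\label{eq:rep}
U(t)=\bs\phi(t)'\bs\gamma+\sigma_U\,\I^{m-1}W_U(t)+\sigma_A\,\I^{m+n-1}W_A(t),
\end{equation}
so $U\in C^1(\T)$. The scales may be fixed or may have \emph{any} probability distribution on $(0,\infty)^4$. The prior $\Pi$ of $\theta=(U,\sigma_\varepsilon)$ is the product of the resulting law of $U$ and a probability distribution $\Pi_{\sigma_\varepsilon}$ on $(0,\infty)$.

The main property of the prior that we use is the following inverse inequality.

\begin{lem}
\label{lem:cone}
There are constants $K,c>0$, depending only on $m$, $n$ and $t_U$, such that for every integer $N\ge1$,
\begin{equation*}
\Pi\left(\|DU\|>KN\|U\|\right)\le10e^{-cN}.
\end{equation*}
\end{lem}
\noindent The reason is that on each of $N$ equal cells, $U$ is a polynomial plus a fresh random term. Polynomials of bounded degree satisfy such an inequality on each cell, and the random terms satisfy it on average.

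Now let the data be generated by \eqref{eq:obs} at $\theta_0=(U_0,\sigma_{\varepsilon,0})$. We impose two conditions.

\begin{assum}
\label{assum:design}
The design $0=t_0\le t_1\le\dots\le t_J\le t_{J+1}=t_U$, which may change with $J$, is infill: for a constant $C_d>0$, every gap $t_{j+1}-t_j$ is at most $t_U/(C_dJ)$.
\end{assum}
\begin{assum}
\label{assum:truth}
The function $U_0$ is continuous, and $\sigma_{\varepsilon,0}>0$ belongs to the support of $\Pi_{\sigma_\varepsilon}$.
\end{assum}
\noindent \citet{zhu2012} display the infill bound only for $1\le j<J$. We read it as including the two end gaps, since the theorem is false if these are unrestricted. The design could then stay in $[0,t_U/2]$, and two smooth functions agreeing there would generate the same data.

Let $L_J(\theta)$ be the likelihood at $\theta$ divided by the likelihood at $\theta_0$, and define
\begin{align*}
\mathcal U_\epsilon&=\left\{\theta:\ \|U-U_0\|<\epsilon,\ |\sigma_\varepsilon-\sigma_{\varepsilon,0}|<\epsilon\right\},\\
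\mathcal C_{J,\eta}&=\left\{\theta:\ U\in C^1(\T),\ \|DU\|\le\eta J\|U\|\right\}.
\end{align*}
The next lemma does not involve the prior.

\begin{lem}
\label{lem:lik}
Let Assumption \ref{assum:design} hold and let $U_0$ be continuous. For every $\epsilon>0$ there is a nonrandom $\eta>0$ such that, almost surely for all large $J$, every $\theta\in\mathcal C_{J,\eta}$ with $L_J(\theta)\ge e^{-\eta J}$ lies in $\mathcal U_\epsilon$.
\end{lem}

\begin{thm}
\label{thm:con}
Under Assumptions \ref{assum:design} and \ref{assum:truth}, for every $\epsilon>0$, the posterior probability $\Pi(\mathcal U_\epsilon\mid Y_1,\dots,Y_J)$ tends to one almost surely under $\theta_0$.
\end{thm}
\noindent This contains Theorem 2 of \citet{zhu2012}. Indeed $\|U-U_0\|_1\le t_U^{1/2}\|U-U_0\|$, and their true functions are continuous because they lie in the reproducing kernel Hilbert space of a continuous kernel. Their tail assumption and the continuity of $\Pi_{\sigma_\varepsilon}$ are not needed.

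\subsection{Connection to Nested Smoothing Spline}
The nested smoothing spline $\hat U$ is the first component of the pair $(U,A)$ that minimizes
\begin{equation}
\label{eq:npss}
\frac1J\sum_{j=1}^J\{Y_j-U(t_j)\}^2+\lambda_U\|D^mU-A\|^2+\lambda_A\|D^nA\|^2,
\end{equation}
where $U$ and $A$ range over the $L_2$ Sobolev spaces of orders $m$ and $n$. The following is Theorem 4 of \citet{zhu2012}, with the calibration and the rank condition that are implicit there.

\begin{thm}
\label{thm:spline}
Fix $\sigma_U,\sigma_A,\sigma_\varepsilon$, and let $J\lambda_U=\sigma_\varepsilon^2/\sigma_U^2$ and $J\lambda_A=\sigma_\varepsilon^2/\sigma_A^2$. Suppose that at least $m+n$ of $t_1,\dots,t_J$ are distinct. Then \eqref{eq:npss} has a unique minimizer. The posterior mean of $U$ given all the variance parameters converges to $\hat U$, uniformly on $\T$, as $\sigma_\mu^2$ and $\sigma_\alpha^2$ tend to infinity, jointly or one after the other.
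\end{thm}
\noindent Results of this kind go back to \citet{kimeldorf1970} and \citet{wahba1978}, and we claim no new idea for this one. We write the posterior mean in terms of the prior precision of $\bs\gamma$, as in \citet[Section 2.7]{rasmussen2006}. The limit is then obtained by setting the precision to zero, and expanding a square identifies it with $\hat U$. This replaces the representer theorem, the partitioned solution and the limits of inverse covariance matrices in the original proof.

\section{Discussion}
\label{sec:dis}
A bounded sieve must exclude large values of $\sigma_U$ and $\sigma_A$, which is why it calls for light-tailed hyperpriors. But a large scale enlarges a path together with its derivative, and the likelihood already rejects large paths. The prior only has to exclude paths that oscillate at the spacing of the design, and Lemma \ref{lem:cone} does this for all scales at once.

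The simplification relies on the independent increments and the scaling of the Wiener process. It therefore does not replace the results of \citet{choi2007} for general covariance kernels or non-Gaussian errors. We also do not address rates of contraction.

\appendix
\section{Appendix: Proofs of Theoretical Results}
\label{sec:app}
We use the following textbook facts.
\begin{itemize}
\item[(F1)] Chernoff's bound: if $X_1,X_2,\dots$ are i.i.d.\ and $\E e^{s|X_1|}<\infty$ for some $s>0$, then for each $\rho>0$ there is $c>0$ with $\mathsf P(|N^{-1}\sum_{i=1}^NX_i-\E X_1|>\rho)\le2e^{-cN}$ for all $N$.
\item[(F2)] A standard Wiener process satisfies $\mathsf P(\sup_{[0,1]}|W|>x)\le2e^{-x^2/2}$ for $x>0$.
\item[(F3)] If $w$ is continuous on $\T$ and $w(0)=0$, then $\mathsf P(\|W-w\|_\infty<\delta)>0$ for all $\delta>0$.
\end{itemize}
The letter $C$ denotes a nonrandom constant that may change from line to line.

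\subsection{Proof of Lemma \ref{lem:cone}}
Condition on the scales; no constant below depends on them. Let $\mathcal P$ be the space of polynomials on $[0,1]$ of degree less than $m+n$. Since $\mathcal P$ is finite-dimensional, $\|Dp\|\le C\|p\|$ for $p\in\mathcal P$, with norms taken in $L_2[0,1]$.

Put $h=t_U/N$ and $U_i(x)=U(ih+hx)$ for $x\in[0,1]$ and $0\le i<N$. For a standard Wiener process $W$, the processes $W_i(x)=h^{-1/2}\{W(ih+hx)-W(ih)\}$ are independent standard Wiener processes. The function
\begin{equation*}
x\mapsto(\I^{q-1}W)(ih+hx)-h^{q-1/2}\,\I^{q-1}W_i(x)
\end{equation*}
has constant $(q-1)$th derivative, so it is a polynomial of degree less than $q$. Let $V_i$ and $Z_i$ be the components of $\I^{m-1}W_{U,i}$ and $\I^{m+n-1}W_{A,i}$ orthogonal to $\mathcal P$. Then \eqref{eq:rep} gives
\begin{equation*}
U_i=p_i+aV_i+bZ_i,\qquad p_i\in\mathcal P,\quad a=\sigma_Uh^{m-1/2},\quad b=\sigma_Ah^{m+n-1/2}.
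\end{equation*}

Each of the five sequences
\begin{equation*}
\|V_i\|^2,\quad\|Z_i\|^2,\quad\langle V_i,Z_i\rangle,\quad\|DV_i\|^2,\quad\|DZ_i\|^2
\end{equation*}
is i.i.d., with a law depending only on $m$ and $n$. As $m\ge2$, all five terms are bounded in absolute value by $C(\|W_{U,i}\|_\infty^2+\|W_{A,i}\|_\infty^2)$, so they have an exponential moment by (F2). Independence and symmetry give $\E\langle V_i,Z_i\rangle=0$. A Wiener path is almost surely not a polynomial, so $\rho=\frac13\min(\E\|V_i\|^2,\E\|Z_i\|^2)$ is positive.

By (F1), with probability at least $1-10e^{-cN}$, all five averages over $i$ are within $\rho$ of their means. On this event,
\begin{align*}
h^{-1}\|U\|^2=\sum_i\|U_i\|^2
&\ge\sum_i\|p_i\|^2+N\rho(2a^2+2b^2-2ab)\\
&\ge\sum_i\|p_i\|^2+N\rho(a^2+b^2),\\
h\|DU\|^2=\sum_i\|DU_i\|^2
&\le3\sum_i\left(\|Dp_i\|^2+a^2\|DV_i\|^2+b^2\|DZ_i\|^2\right)\\
&\le C\Big\{\sum_i\|p_i\|^2+N\rho(a^2+b^2)\Big\}.
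\end{align*}
Hence $\|DU\|^2\le Ch^{-2}\|U\|^2$, which is the claim. \qed

\subsection{Proof of Lemma \ref{lem:lik}}
By a change of units, take $\sigma_{\varepsilon,0}=1$, and write $\sigma$ for $\sigma_\varepsilon$. On $\mathbb R^J$ use the inner product $\langle x,y\rangle_J=J^{-1}\sum_jx_jy_j$ and its norm $\|\cdot\|_J$, applied to functions through their values at $t_1,\dots,t_J$. Let $\eps$ be the vector of true errors and $f=U-U_0$. Then
\begin{equation}
\label{eq:lik}
-\frac2J\log L_J(\theta)=\log\sigma^2+\frac{v}{\sigma^2}-\|\eps\|_J^2,\qquad v=\|\eps-f\|_J^2 .
\end{equation}
We take $\eta=k^{-2}$ for a large integer $k$. All constants, including those in $O(\cdot)$, depend only on $t_U$, $C_d$ and $U_0$.

\medskip\noindent\emph{Discretization.}
The cells $\T_1=[0,t_2]$ and $\T_j=[t_j,t_{j+1}]$, $2\le j\le J$, tile $\T$ and have length at most $C/J$. For a function $g$, let $\bar g$ be the step function equal to $g(t_j)$ inside $\T_j$. Split $1,\dots,J$ into consecutive blocks of size $k$, the last possibly shorter. Let $H$ be the orthogonal projection of $\mathbb R^J$ that replaces each coordinate by the mean of its block. Then $\|\bar g\|\le C\|g\|_J$ for every $g$, and for $g\in C^1(\T)$,
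\begin{equation}
\label{eq:disc}
\|g-\bar g\|\le\frac CJ\|Dg\|,\qquad\|g-Hg\|_J\le\frac{Ck}J\|Dg\|.
\end{equation}
Both bounds come from $|g(s)-g(t)|^2\le|S|\int_S(Dg)^2$, valid for $s,t$ in an interval $S$. For the first, take $S=\T_j$, integrate over $S$ and sum over $j$. For the second, take $S$ to be the union of the cells of a block. Then $|S|\le Ck/J$, so the block contributes at most $(k/J)(Ck/J)\int_S(Dg)^2$ to $\|g-Hg\|_J^2$.

The variables $J\|\eps\|_J^2$ and $J\|H\eps\|_J^2$ are chi-squared with $J$ and $\lceil J/k\rceil$ degrees of freedom. By (F1) and the Borel--Cantelli lemma, $\|\eps\|_J^2\to1$ and $\|H\eps\|_J^2\to1/k$ almost surely. Since $U_0$ is uniformly continuous, it follows that almost surely, for all large $J$,
\begin{equation}
\label{eq:good}
\max\left\{\big|\|\eps\|_J^2-1\big|,\ \|H\eps\|_J^2,\ \|U_0-\bar U_0\|,\ \|U_0-HU_0\|_J\right\}\le2/k.
\end{equation}
The rest of the proof is deterministic. Assume \eqref{eq:good}, and let $\theta\in\mathcal C_{J,\eta}$ satisfy $L_J(\theta)\ge e^{-\eta J}$.

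\medskip\noindent\emph{The norm of $U$ is bounded.}
By \eqref{eq:lik} and \eqref{eq:good},
\begin{equation}
\label{eq:high}
\log\sigma^2+v/\sigma^2\le1+4/k.
\end{equation}
For $v>0$ the left side is at least $1+\log v$, so $v\le e^{4/k}$. Thus $\|f\|_J$ and $\|U\|_J$ are $O(1)$. The cone condition and \eqref{eq:disc} give
\begin{equation*}
\|U\|\le\|\bar U\|+\|U-\bar U\|\le C+Ck^{-2}\|U\|.
\end{equation*}
For large $k$ we conclude that $\|U\|=O(1)$, and hence $\|DU\|=O(J/k^2)$. Applying \eqref{eq:disc} to $U$ and \eqref{eq:good} to $U_0$, we find that $\|f-\bar f\|$ and $\|f-Hf\|_J$ are $O(1/k)$.

\medskip\noindent\emph{The parameter $\theta$ is close to $\theta_0$.}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\langle\eps,f\rangle_J=\langle H\eps,f\rangle_J+\langle\eps,f-Hf\rangle_J=O(k^{-1/2}),
\end{equation*}
so $v=1+\|f\|_J^2+O(k^{-1/2})$. Together with $v\le e^{4/k}$, this forces $\|f\|_J^2=O(k^{-1/2})$ and $v=1+O(k^{-1/2})$. Therefore
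\begin{equation*}
\|f\|\le\|\bar f\|+\|f-\bar f\|=O(k^{-1/4}).
\end{equation*}
Finally, with $x=v/\sigma^2$, inequality \eqref{eq:high} reads $x-1-\log x\le4/k-\log v=O(k^{-1/2})$. The left side vanishes at $x=1$ and increases strictly as $x$ moves away from $1$. So $x$, and with it $\sigma^2=v/x$, tends to $1$ as $k\to\infty$, uniformly over the $\theta$, $J$ and $\eps$ under consideration. A large enough nonrandom $k$ thus gives $\theta\in\mathcal U_\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:con}}
Again take $\sigma_{\varepsilon,0}=1$. The posterior probability of $\mathcal U_\epsilon^c$ is $\int_{\mathcal U_\epsilon^c}L_J\,d\Pi\big/\int L_J\,d\Pi$.

For the numerator, take $\eta$ from Lemma \ref{lem:lik}. Lemma \ref{lem:cone} with $N=\lfloor\eta J/K\rfloor$ gives $r>0$ such that, for large $J$,
\begin{equation*}
\E_{\theta_0}\int_{\mathcal C_{J,\eta}^c}L_J\,d\Pi=\Pi(\mathcal C_{J,\eta}^c)\le e^{-2rJ}.
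\end{equation*}
By Markov's inequality and the Borel--Cantelli lemma, this integral is almost surely at most $e^{-rJ}$ for all large $J$. By Lemma \ref{lem:lik}, the numerator is then eventually at most $e^{-rJ}+e^{-\eta J}$.

For the denominator, let $B_\delta=\{\|U-U_0\|_\infty<\delta,\ |\sigma_\varepsilon-1|<\delta\}$ with $0<\delta<1/2$. Choose a polynomial $p$ with $\|p-U_0\|_\infty<\delta/2$. For any given scales, \eqref{eq:rep} returns $U=p$ at the inputs
\begin{equation*}
\bs\mu=\{D^ip(0)\}_{i=0}^{m-1},\quad\bs\alpha=\bs0,\quad W_U=\{D^{m-1}p-D^{m-1}p(0)\}/\sigma_U,\quad W_A=0.
\end{equation*}
In the uniform norm, $U$ depends continuously on the inputs, and every neighborhood of these inputs has positive probability by (F3) and independence. Averaging over the scales and using Assumption \ref{assum:truth}, we get $\Pi(B_\delta)>0$. Almost surely $\|\eps\|_J\le2$ for all large $J$. On $B_\delta$ we then have $v\le\|\eps\|_J^2+5\delta$, so \eqref{eq:lik} gives $L_J\ge e^{-C\delta J}$ with an absolute constant $C$.

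Hence, almost surely for all large $J$,
\begin{equation*}
\Pi(\mathcal U_\epsilon^c\mid Y_1,\dots,Y_J)\le\frac{e^{-rJ}+e^{-\eta J}}{\Pi(B_\delta)\,e^{-C\delta J}},
\end{equation*}
which tends to zero when $\delta$ is chosen with $C\delta<\min(r,\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:spline}}
Let $G_q(t,u)=(t-u)_+^{q-1}/(q-1)!$ and $g_t=\{\sigma_UG_m(t,\cdot),\sigma_AG_{m+n}(t,\cdot)\}\in L_2(\T)^2$. Let $\bs\Phi$ be the matrix with rows $\bs\phi(t_j)'$. It has full column rank, because a nonzero polynomial of degree less than $m+n$ has fewer than $m+n$ zeros. Put $\bs S=(\langle g_{t_i},g_{t_j}\rangle)_{i,j}+\sigma_\varepsilon^2\bs I$. For a diagonal matrix $\bs\Lambda$ with nonnegative entries, define
\begin{gather*}
\bs d=(\bs\Phi'\bs S^{-1}\bs\Phi+\bs\Lambda)^{-1}\bs\Phi'\bs S^{-1}\bs Y,\qquad
\bs c=\bs S^{-1}(\bs Y-\bs\Phi\bs d),\\
U_{\bs\Lambda}(t)=\bs\phi(t)'\bs d+\sum_jc_j\langle g_t,g_{t_j}\rangle .
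\end{gather*}
Then $\bs\Phi'\bs c=\bs\Lambda\bs d$ and $Y_j-U_{\bs\Lambda}(t_j)=\sigma_\varepsilon^2c_j$. As $\bs\Phi'\bs S^{-1}\bs\Phi$ is positive definite, $\bs\Lambda\mapsto U_{\bs\Lambda}$ is continuous in the uniform norm at every such $\bs\Lambda$, singular or not. The joint and iterated limits therefore follow from two identifications.

First, let $\bs\Lambda=\mathrm{diag}(\sigma_\mu^{-2}\bs I_m,\sigma_\alpha^{-2}\bs I_n)$. Since $\I^{q-1}W(t)=\int G_q(t,u)\,dW(u)$, the process \eqref{eq:rep} has covariance $\bs\phi(s)'\bs\Lambda^{-1}\bs\phi(t)+\langle g_s,g_t\rangle$. Substituting $\bs d=\bs\Lambda^{-1}\bs\Phi'\bs c$ gives $\bs Y=\mathsf{Cov}(\bs Y,\bs Y)\bs c$ and $U_{\bs\Lambda}(t)=\mathsf{Cov}\{U(t),\bs Y\}\bs c$. So $U_{\bs\Lambda}$ is the posterior mean.

Second, let $\bs\Lambda=\bs0$, so that $\bs\Phi'\bs c=\bs0$. By Taylor's formula, a pair $(U,A)$ corresponds bijectively to its initial values $\bs\gamma\in\mathbb R^{m+n}$ together with $w=\{(D^mU-A)/\sigma_U,\ D^nA/\sigma_A\}\in L_2(\T)^2$, and $U(t)=\bs\phi(t)'\bs\gamma+\langle g_t,w\rangle$. In these coordinates, $J$ times \eqref{eq:npss} is
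\begin{equation*}
Q(\bs\gamma,w)=\sum_j\{Y_j-\bs\phi(t_j)'\bs\gamma-\langle g_{t_j},w\rangle\}^2+\sigma_\varepsilon^2\|w\|^2.
\end{equation*}
Put $\hat w=\sum_jc_jg_{t_j}$ and expand $Q(\bs d+\bs\xi,\hat w+z)$ in $(\bs\xi,z)$. The linear term is
\begin{equation*}
-2\sigma_\varepsilon^2\sum_jc_j\{\bs\phi(t_j)'\bs\xi+\langle g_{t_j},z\rangle\}+2\sigma_\varepsilon^2\langle\hat w,z\rangle=-2\sigma_\varepsilon^2\,\bs\xi'\bs\Phi'\bs c=0.
\end{equation*}
The quadratic term, $\sum_j\{\bs\phi(t_j)'\bs\xi+\langle g_{t_j},z\rangle\}^2+\sigma_\varepsilon^2\|z\|^2$, is positive unless $z=0$ and $\bs\xi=\bs0$. So $(\bs d,\hat w)$ is the unique minimizer, and $U_{\bs0}=\hat U$. \qed

\end{document}
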